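# On the minimax regret of nonparametric adaptive control under stationary Gaussian disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive stabilization of a scalar functional autoregression whose unknown function is bounded and has Hölder smoothness $s>0$. For independent Gaussian disturbances and $s\le2$, Juditsky and Nazin showed that the minimax regret over $n$ steps is $n^{1/(2s+1)}$ up to a logarithmic factor. We determine the minimax regret for all $s>0$ and every stationary Gaussian disturbance with a log-integrable spectral density $f$. The asymptotic lower and upper bounds differ by a factor depending only on $s$.

The rate $n^{1/(2s+1)}$ holds if and only if $1/f$ is integrable. For the $m$-th difference of white noise the rate is $n^{m/(s+m)}$. The lower bound applies to arbitrary strategies, even when $f$ is known. The matching strategy adapts to the parameters of the Hölder class. It requires $f$ to be known or to lie in a polynomially approximable family, such as that of all ARMA spectra.

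**Keywords:** adaptive control, nonparametric uncertainty, information lower bound, colored noise, noninvertible moving average.

## 1 Introduction

Information bounds valid for all adaptive strategies go back to Nemirovskii and Tsypkin [11], who treated linear plants. Juditsky and Nazin carried this approach over to a nonlinear autoregression with Hölder uncertainty. They obtained a lower bound of order $n^{1/(2s+1)}$ for the accumulated squared error of stabilization, or regret [6]. In [7] they constructed a strategy which, for Gaussian noise and unknown $s\le2$, comes within a logarithmic factor of this bound. Both results assume independent disturbances. We ask how far that assumption can be relaxed.

Related results suggest that dependence should do little harm. For linear plants, logarithmic regret extends to moving-average noise under stability and positive-real conditions [9]. In random-design regression, the effect of long memory separates from that of the function class [16], and it does not affect estimation of the shape of the function [8]. In fixed-design regression, antipersistent errors improve the rate [3]. Minimax and adaptive methods are also available for online nonparametric regression [13], [10]. Their benchmark is a function of the current input, whereas the ideal control under colored noise depends on the whole past. To our knowledge, the minimax regret of the control problem with colored noise has not been determined.

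We determine it for stationary Gaussian disturbances with a log-integrable spectral density. Theorem 1 gives the lower bound, and Theorem 2 attains it up to a factor depending only on $s$. Poles of the spectrum leave the rate unchanged, but zeros can make it polynomially worse. For example, let $(\varepsilon_t)$ be standard Gaussian white noise. If the plant is known, the disturbances $\varepsilon_t$ and $\varepsilon_t-\varepsilon_{t-1}$ lead to the same optimal limiting output variance. For an unknown bounded Lipschitz plant, their minimax regrets are of order $n^{1/3}$ and $n^{1/2}$, respectively. Higher differences bring the exponent arbitrarily close to one. For white noise, Theorem 2 removes the logarithm from the bound of [7], along with the restriction $s\le2$.

The lower bound uses the principle that a controller pays in regret for the information which the trajectory reveals about the plant; see Raginsky [12] for the linear case. The main step is to show that spectral zeros reveal much information *whatever the feedback*. For the upper bound we use Gaussian-process prediction, whose analysis by log-determinants is known for independent noise [14], and exponential weighting [1]. Our rate equation balances entropy against information in the manner of [17].

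## 2 The stabilization problem with dependent disturbances

The plant is that of [7]:
$$y_t=-g(y_{t-1})+u_{t-1}+e_t,\qquad t=1,2,\dots,\tag{1}$$
with fixed $y_0\in\mathbf R$. A *strategy* $U$ is any sequence of Borel functions $u_t=u_t(y_0,\dots,y_t)$.

**Assumption 1.** For some $s,L,R>0$, the function $g$ lies in the class $\mathcal F=\mathcal F(s,L,R)$ defined by
$$\|g\|_\infty\le R,\qquad |g^{(k_0)}(x)-g^{(k_0)}(x')|\le L|x-x'|^{s-k_0}\quad(x,x'\in\mathbf R),\qquad k_0=\lceil s\rceil-1 .$$

Write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$.

**Assumption 2.** The sequence $(e_t)$ is centered, stationary and Gaussian, with $Ee_te_{t+r}=\langle e^{\mathrm ir\omega}f\rangle$ and $\sigma^2:=\exp\langle\log f\rangle>0$.

Let $\Gamma_n=\Gamma_n(f)$ be the covariance matrix of $(e_1,\dots,e_n)$. For fixed $(g,U)$, the variables $y_1,\dots,y_t$ and $e_1,\dots,e_t$ generate the same $\sigma$-field $\mathcal Y_t$. The innovations $w_t=e_t-E(e_t|\mathcal Y_{t-1})$ are independent $N(0,\sigma_t^2)$ variables, and $\det\Gamma_n=\prod_{t\le n}\sigma_t^2$. By the Kolmogorov–Szegő formula, $\sigma_t\downarrow\sigma$ [4].

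The *error of stabilization*
$$\delta_t=y_t-w_t=u_{t-1}-g(y_{t-1})+E(e_t|\mathcal Y_{t-1})$$
is $\mathcal Y_{t-1}$-measurable. A controller who knows $g$ and $f$ can keep it equal to zero.

**Definition 1** *The regret of $U$ and the minimax regret are*
$$\mathcal R_n(g,U)=\sum_{t=1}^nE_{g,U}\,\delta_t^2=\sum_{t=1}^n(E_{g,U}\,y_t^2-\sigma_t^2),\qquad \mathcal R_n^*=\inf_U\sup_{g\in\mathcal F}\mathcal R_n(g,U).$$

The strategies in this infimum may depend on $f$, $\mathcal F$ and $n$. For white noise, $\mathcal R_n/n$ is the criterion of [7].

## 3 Lower information bound

Put
$$\Psi_n(v)=\log\det(I+v\Gamma_n^{-1}),\qquad v\ge0 .$$
This function is increasing and concave, and $\Psi_n(0)=0$. It measures the predictability lost when white noise of variance $v$ is added to the disturbance.

**Definition 2** *The rate $\rho_n$ is the unique positive root of*
$$\rho=\Psi_n\big(L^2\sigma^{2s}\rho^{-2s}\big).\tag{2}$$
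*We write $v_n=L^2\sigma^{2s}\rho_n^{-2s}$.*

**Theorem 1** *Let Assumptions 1 and 2 hold. There are $c(s)>0$ and $n_0=n_0(s,L,R,f)$ with the following property. For every $n\ge n_0$ and every strategy $U$, some $g\in\mathcal F$ satisfies*
$$P_{g,U}\Big(\sum_{t=1}^n\delta_t^2\ge c(s)\sigma^2\rho_n\Big)\ge1-2e^{-c(s)\rho_n}.$$
*In particular, $\liminf_n\mathcal R_n^*/(\sigma^2\rho_n)\ge c(s)$.*

The next statement evaluates the rate.

**Proposition 1** *Let Assumption 2 hold.*

*(a) We have $\rho_n=o(n)$ and $\rho_n^{2s+1}/n\to L^2\sigma^{2s}\langle1/f\rangle\in(0,\infty]$.*

*(b) Suppose that $f(\omega)\asymp\prod_{j=1}^p|e^{\mathrm i\omega}-e^{\mathrm i\omega_j}|^{2m_j}$, where the points $e^{\mathrm i\omega_j}$ are distinct and $m_j>-1/2$. With $m=\max_jm_j$,*
$$\rho_n\asymp\begin{cases}n^{1/(2s+1)},&m<1/2,\\ (n\log n)^{1/(2s+1)},&m=1/2,\\ n^{m/(s+m)},&m>1/2.\end{cases}\tag{3}$$

## 4 Upper bound: an adaptive strategy

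The controller needs only the following information about the disturbance.

**Assumption 3.** A sequence of spectral densities $f_1,f_2,\dots$ is given such that $\min_{i\le M}\langle|f_i-f|\rangle=O(M^{-\gamma})$ for some, possibly unknown, $\gamma>0$.

If $f$ is known, take $f_i=f$. A single sequence also serves all stationary ARMA spectra, including those with zeros. Indeed, for fixed orders, list the admissible coefficient vectors with entries in $2^{-h}\mathbf Z\cap[-h,h]$, for $h=1,2,\dots$. The spectrum is a locally Lipschitz function of the coefficients, so this list has the required property for those orders. Then put the $i$-th term of the $r$-th list in position $2^{r-1}(2i-1)$.

### 4.1 A family of predictors

At time $t$ the controller observes
$$z_t=u_{t-1}-y_t=g(y_{t-1})-e_t .$$
With $\mu_t=E(z_t|\mathcal Y_{t-1})$ we have $z_t=\mu_t-w_t$ and $\delta_t=u_{t-1}-\mu_t$. Thus $u_{t-1}$ should predict $z_t$.

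For each $k\ge1$, fix a scaling function $\varphi$ and a wavelet $\psi$ of an orthonormal wavelet basis, both continuous and compactly supported, with $\psi$ orthogonal to polynomials of degree less than $k$ [2]. Put $\psi_{0l}(x)=\varphi(x-l)$, and $\psi_{jl}(x)=\psi(2^{j-1}x-l)$ for $j\ge1$.

The predictors are indexed by $\alpha=(q,i,k,J,b)$, where $q\in\mathbf Z$ and the other entries are positive integers. First let $q=0$. For $0\le j\le J$ set
$$v=4^{-b},\qquad \tau_j=v^{j/J},\qquad \Lambda_j=\{l\in\mathbf Z:|l|\le2^{(J+j)/2}\},\qquad D(x)=v(1+|x|)^{4k}.$$
Define the $n\times n$ matrices
$$S=\Gamma_n(f_i)+2vI,\qquad \Delta=\operatorname{diag}\big(D(y_{t-1})\big),\qquad (K_j)_{tr}=\tau_j\sum_{l\in\Lambda_j}\psi_{jl}(y_{t-1})\psi_{jl}(y_{r-1}),$$
$$\Sigma=S+\Delta+\sum_{j=0}^JK_j .\tag{4}$$
The leading $t\times t$ block of $\Sigma$ depends only on $y_0,\dots,y_{t-1}$, and not on $n$. Put $p_1^\alpha=0$ and
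$$p_t^\alpha=\Sigma_{t,<t}\,(\Sigma_{<t,<t})^{-1}z_{<t}.$$
This would be the best linear prediction of $z_t$ if $z$ had covariance $\Sigma$. For general $q$, apply the same construction to $2^{-q}y$, $2^{-q}z$ and $4^{-q}f_i$, and multiply the result by $2^q$.

### 4.2 Control algorithm

Let $B_t=\log(t+2)$ and $\lambda_t=1/(8B_t^2)$. A bar over a quantity with time index $t$ denotes its projection onto $[-B_t,B_t]$. Take probabilities $\pi_\alpha$ proportional to $((1+|q|)ikJb)^{-2}$. The strategy $U^*$ is
$$u_{t-1}=\frac{\sum_\alpha\pi_\alpha e^{-\lambda_t\ell_{t-1}(\alpha)}\,\bar p_t^{\,\alpha}}{\sum_\alpha\pi_\alpha e^{-\lambda_t\ell_{t-1}(\alpha)}},\qquad \ell_t(\alpha)=\sum_{r=1}^t(\bar p_r^{\,\alpha}-\bar z_r)^2 .\tag{5}$$
It depends on the sequence $(f_i)$, but not on $s,L,R,\sigma$ or the horizon.

**Theorem 2** *Let Assumptions 1–3 hold. Then*
$$\limsup_{n\to\infty}\ \frac1{\sigma^2\rho_n}\sup_{g\in\mathcal F(s,L,R)}\mathcal R_n(g,U^*)\le C(s),$$
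*where $C(s)<\infty$ depends only on $s$.*

Taking $f_i=f$, and using Theorem 1 and Proposition 1, we obtain the following.

**Corollary 1** *Under Assumptions 1 and 2, $\mathcal R_n^*\asymp\sigma^2\rho_n$. In particular, $\mathcal R_n^*=O(n^{1/(2s+1)})$ if and only if $1/f$ is integrable. For the spectra of Proposition 1(b), the order of $\mathcal R_n^*$ is given by (3).*

**Comments.** For white noise,
$$\sigma^2\rho_n\sim(L\sigma^{3s})^{2/(2s+1)}n^{1/(2s+1)}.$$
Theorem 2 then gives the bound of [7, Theorem 2] without its logarithmic factor, with the same dependence on $L$ and $\sigma$.

Integrability of $1/f$ is Kolmogorov's condition that $e_0$ cannot be recovered exactly from $(e_t)_{t\ne0}$. Thus the usual rate fails precisely when the disturbance can be interpolated without error. The $m$-th difference of standard white noise has $f=|1-e^{\mathrm i\omega}|^{2m}$ and $\sigma=1$, and gives regret of order $n^{m/(s+m)}$.

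Unlike the lower bound of [6], our results are restricted to Gaussian noise. The strategy (5) mixes countably many predictors, and we make no claim about its computational cost.

## 5 Proof of Theorem 1

Throughout the proofs, $C$ and $c$ denote positive constants depending only on $s$. The symbols $O$, $o$, $\asymp$ and the phrase "for large $n$" may involve all fixed parameters, but are uniform in $g\in\mathcal F$. In this section they are also uniform in $U$.

Dividing $y,u,e$ by $a>0$ replaces $(L,\sigma,\Gamma_n)$ by $(La^{s-1},\sigma/a,\Gamma_n/a^2)$. It leaves $\rho_n$ and $\sum\delta_t^2/\sigma^2$ unchanged. In proving Theorem 1 we may therefore assume $\sigma=1$.

Let $N=\lceil\rho_n\rceil$, $v=v_n$ and $k=\lceil s\rceil+1$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$, scaled so that $|\zeta^{(k)}|\le1$ and every sum $\sum_l\theta_l\zeta^{(k)}(x-l)$ with $\theta_l\in\{0,1\}$ has Hölder constant at most $2^{-s}$. For $\theta\in\{0,1\}^N$ define the 1-periodic function
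$$g_\theta(x)=\sqrt v\,\sum_{l\in\mathbf Z}\theta_{l\bmod N}\,\zeta^{(k)}(Nx-l).$$
For large $n$ we have $N\le2\rho_n$ and $\sqrt v\le R$, so $g_\theta\in\mathcal F$.

By the Varshamov–Gilbert lemma [15, Lemma 2.9], there is a set $\Theta$ of at least $2^{N/8}$ such vectors with pairwise Hamming distances at least $N/8$. Let $P_\theta$ and $p_\theta$ denote the law and density of $(y_1,\dots,y_n)$ under $(g_\theta,U)$. The key fact is that no feedback can make these plants hard to distinguish.

**Proposition 2** *There is $c_1=c_1(s)>0$ such that, for large $n$, every $U$ and all distinct $\theta,\theta'\in\Theta$,*
$$\int\sqrt{p_\theta p_{\theta'}}\le e^{-c_1\rho_n}.$$

We deduce the theorem first. Put $c_2=\min\{c_1/2,(\log2)/16\}$ and keep $M=\lceil e^{c_2\rho_n}\rceil$ elements of $\Theta$. Let $E_\theta$ be the disjoint decision regions of the maximum likelihood rule among them. Then
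$$P_\theta(E_\theta^c)\le\sum_{\theta'\ne\theta}P_\theta(p_{\theta'}\ge p_\theta)\le(M-1)e^{-c_1\rho_n}\le e^{-c_2\rho_n}.$$

Let $P_*$ be the law of the ideal output, under which the $y_t$ are independent $N(0,\sigma_t^2)$ variables. Choose $\theta$ with $P_*(E_\theta)\le1/M$. For this $\theta$, regard $\delta_t$ as a function of $y_0,\dots,y_{t-1}$, and put $V=\sum\delta_t^2/\sigma_t^2$. We have
$$Z:=\frac{dP_\theta}{dP_*}=\exp\Big(\sum_t\frac{\delta_ty_t}{\sigma_t^2}-\frac V2\Big).$$
Moreover $E_*Z^2e^{-V}=1$, since $Z^2e^{-V}$ is the likelihood ratio for the conditional means $2\delta_t$. By the Cauchy–Schwarz inequality,
$$P_\theta(V\le x)\le P_\theta(E_\theta^c)+e^{x/2}E_*\big[Ze^{-V/2}1_{E_\theta}\big]\le e^{-c_2\rho_n}+e^{x/2}M^{-1/2}.$$
Take $x=c_2\rho_n/2$. As $\sum\delta_t^2\ge V$ and $\rho_n\to\infty$, the theorem follows with $c(s)=c_2/4$. ∎

### 5.1 Proof of Proposition 2

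For a positive semidefinite $n\times n$ matrix $G$, define $a_t(G)\ge0$ by
$$1+a_t(G)=\min\{x^T(I+G)x:\ x_1=\dots=x_{t-1}=0,\ x_t=1\}.$$
These minima are successive Schur complements, so $\prod_t(1+a_t(G))=\det(I+G)$.

Let $\Psi(v)=\langle\log(1+v/f)\rangle$. By Assumption 2 and dominated convergence, $\Psi(v)\to0$ as $v\to0$.

**Lemma 1** *For all $v>0$ and $t\le n$, we have $1+a_t(v\Gamma_n^{-1})\le e^{\Psi(v)}$. Consequently $\Psi_n(v)\le n\Psi(v)$.*

**Proof:** The function $f/(f+v)$ is even and bounded, and its logarithm is integrable. By Szegő's factorization [4], it equals $|H|^2$, where $H=\sum_{j\ge0}h_je^{\mathrm ij\omega}$ has real coefficients and $h_0^2=e^{-\Psi(v)}$. Put $x_r=h_{r-t}/h_0$ for $t\le r\le n$, and $x_r=0$ for $r<t$. By Parseval's identity, $|x|^2\le h_0^{-2}\langle f/(f+v)\rangle$.

For $a\in\mathbf R^n$, write $\hat a=\sum a_re^{\mathrm ir\omega}$. Then
$$h_0^2(a^Tx)^2\le\langle|\hat a||H|\rangle^2\le\langle|\hat a|^2f\rangle\langle|H|^2/f\rangle=(a^T\Gamma_na)\,\langle1/(f+v)\rangle .$$
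Hence $x^T\Gamma_n^{-1}x\le h_0^{-2}\langle1/(f+v)\rangle$, and $|x|^2+vx^T\Gamma_n^{-1}x\le h_0^{-2}$. ∎

The next lemma controls the lower tail of a quadratic form in approximate martingale differences. Its backward recursion is of the kind used in risk-sensitive control [5].

**Lemma 2** *Let $G\succeq0$ be deterministic, with $a_t=a_t(G)\le1$ for all $t$. Let $(\xi_t)$ be adapted to a filtration $(\mathcal G_t)$. Suppose that, for deterministic $\eta_t,\kappa_t\ge0$,*
$$|\xi_t|\le1,\qquad|E(\xi_t|\mathcal G_{t-1})|\le\eta_t,\qquad E(\xi_t^2|\mathcal G_{t-1})\ge\kappa_t .$$
*Then*
$$E\exp\Big(-\frac{\xi^TG\xi}{10}\Big)\le\exp\Big(\sum_t\eta_t^2-\frac1{20}\sum_t\kappa_ta_t\Big).$$

**Proof:** Define the quadratic forms
$$Q_t(x_1,\dots,x_t)=\min_{x_{t+1},\dots,x_n}\Big\{x^TGx+\sum_{r>t}x_r^2\Big\}.$$
Then $Q_0=0$ and $Q_n=x^TGx$. We can write $Q_t=a_tx_t^2+2b_tx_t+c_t$, with $b_t,c_t$ depending only on $x_1,\dots,x_{t-1}$. Since $Q_{t-1}=\min_{x_t}(Q_t+x_t^2)$,
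$$Q_t-Q_{t-1}=a_tx_t^2+2b_tx_t+\frac{b_t^2}{1+a_t}\ge a_tx_t^2+2b_tx_t+\frac{b_t^2}2 .$$

Substitute $x=\xi$, put $\lambda=1/10$, and let $E'$ denote expectation given $\mathcal G_{t-1}$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$E'e^{-2\lambda a_t\xi_t^2}\le e^{-\lambda a_t\kappa_t}.$$
By Hoeffding's lemma,
$$E'e^{-4\lambda b_t\xi_t}\le e^{4\lambda|b_t|\eta_t+8\lambda^2b_t^2}\le e^{2\eta_t^2+10\lambda^2b_t^2}.$$
The Cauchy–Schwarz inequality and the equality $5\lambda^2=\lambda/2$ now give
$$E'e^{-\lambda(Q_t-Q_{t-1})}\le e^{\eta_t^2-\lambda a_t\kappa_t/2}.$$
Iterating from $t=n$ down to $t=1$ proves the lemma. ∎

We shall also use the following fact. Let $H$ have bounded continuous derivatives of orders $0,\dots,k$, where $k\ge1$, and let $w$ be a centered Gaussian variable of variance at least 1. Integration by parts gives
$$|EH^{(k)}(x+w)|+|E\,wH^{(k)}(x+w)|\le C_k\|H\|_\infty\qquad(x\in\mathbf R).\tag{6}$$

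We now prove the proposition. The density $p_\theta$ is the $N(0,\Gamma_n)$ density evaluated at the vector $(y_t-u_{t-1}+g_\theta(y_{t-1}))_t$. Put
$$h=(g_\theta-g_{\theta'})/\sqrt v,\qquad \xi_t=h(y_{t-1}),\qquad G=v\Gamma_n^{-1}.$$
Completing the square, we obtain
$$\int\sqrt{p_\theta p_{\theta'}}=E_{(g_\theta+g_{\theta'})/2,\,U}\exp(-\xi^TG\xi/8).\tag{7}$$

We apply Lemma 2 with $\mathcal G_t=\mathcal Y_{t-1}$ and trivial $\mathcal G_0$. By Lemma 1, $a_t\le1$ for large $n$. Also $|h|\le1$, so we may take $\eta_1=1$ and $\kappa_1=0$.

For $t\ge2$, the law of $y_{t-1}$ given $\mathcal Y_{t-2}$ is Gaussian with variance at least 1. It is thus a mixture of unit-variance normal laws. Whatever its mean, its density modulo 1 is at least $(2\pi)^{-1/2}e^{-1/8}$. The function $h$ is 1-periodic and $\int_0^1h^2\ge\|\zeta^{(k)}\|_2^2/8$, so we may take $\kappa_t=\kappa(s)>0$.

Furthermore, $h=H^{(k)}$ with $\|H\|_\infty\le CN^{-k}$. By (6), we may take $\eta_t=CN^{-k}$ for $t\ge2$. Proposition 1(a) gives $n=O(N^{2s+1})$, so $\sum\eta_t^2\le2$ for large $n$. Finally,
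$$\sum_{t\ge2}a_t\ge\log\det(I+G)-1=\rho_n-1 .$$
Therefore (7) is at most $\exp(2-\kappa(s)(\rho_n-1)/20)$, and we can take $c_1=\kappa(s)/40$. ∎

### 5.2 Proof of Proposition 1

Of the preceding results we use only Lemma 1. For a nonzero $\chi\in\mathbf R^n$, put
$$x_\omega=(\chi_te^{\mathrm it\omega})_t/|\chi|,\qquad F(\omega)=\Big|\sum_t\chi_te^{\mathrm it\omega}\Big|^2\Big/|\chi|^2 .$$
Then $\langle x_\omega x_\omega^*\rangle=\operatorname{diag}(\chi_t^2)/|\chi|^2$ and $x_\omega^*\Gamma_nx_\omega=(f*F)(\omega)$, with convolution normalized by $2\pi$. The function $h(\lambda)=\log(1+v/\lambda)$ is positive and convex. Hence Jensen's inequality gives
$$\Psi_n(v)=\operatorname{tr}h(\Gamma_n)\ge\frac{|\chi|^2}{\max_t\chi_t^2}\langle x_\omega^*h(\Gamma_n)x_\omega\rangle\ge\frac{|\chi|^2}{\max_t\chi_t^2}\Big\langle\log\Big(1+\frac v{f*F}\Big)\Big\rangle.\tag{8}$$

(a) Take $\chi_t\equiv1$. Then $F$ is the Fejér kernel, and $f*F\to f$ almost everywhere. By (8) and Fatou's lemma, $\Psi_n(v)\to\infty$ for each $v>0$. Thus $\rho_n\to\infty$, $v_n\to0$ and $\rho_n\le n\Psi(v_n)=o(n)$.

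A second application of Fatou's lemma gives $\liminf\Psi_n(v_n)/(nv_n)\ge\langle1/f\rangle$. Lemma 1 gives $\Psi_n(v_n)/(nv_n)\le\langle1/f\rangle$. By (2), this ratio equals $\rho_n^{2s+1}/(nL^2\sigma^{2s})$.

(b) The case $m<1/2$ follows from (a). Let $m\ge1/2$. Direct integration shows that, as $v\to0$,
$$\Psi(v)\asymp v^{1/(2m)}\quad(m>1/2),\qquad\Psi(v)\asymp v\log(1/v)\quad(m=1/2).$$

Take $\chi_t=\chi(t/n)$ with a fixed nonzero $\chi\in C_c^\infty(0,1)$. Summation by parts gives $F(u)=O(n(1+n|u|)^{-a})$ on $[-\pi,\pi]$ for every $a>0$. If $m_j=m$, it follows that $(f*F)(\omega_j+u)=O((|u|+1/n)^{2m})$ for $u$ in a fixed neighborhood of zero. By (8), for some $\epsilon>0$ independent of $n$ and $v$,
$$\Psi_n(v)\ge\epsilon n\int_{1/n}^{\epsilon}\log(1+\epsilon vu^{-2m})\,du .$$
Together with Lemma 1, this shows that $\Psi_n(v)\asymp n\Psi(v)$ whenever $v\to0$ and $nv^{1/(2m)}\to\infty$.

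Let $r_n$ be the right-hand side of (3). The last conclusion applies to $v=L^2\sigma^{2s}r_n^{-2s}$ and gives $\Psi_n(v)\asymp r_n$. Since the right-hand side of (2) decreases in $\rho$, its root lies between $r_n$ and $\Psi_n(v)$. ∎

## 6 Proof of Theorem 2

In this section, expectations refer to $(g,U^*)$, and $\mathcal R_n=\mathcal R_n(g,U^*)$. This quantity is finite because $|u_{t-1}|\le B_t$. The main step is to show that one predictor performs well on the closed-loop trajectory.

**Proposition 3** *For large $n$ there is an index $\alpha$ with $\log(1/\pi_\alpha)=O(\log n)$ such that, for all $g\in\mathcal F$,*
$$E\sum_{t=1}^n(\bar p_t^{\,\alpha}-\mu_t)^2\le C\sigma^2\rho_n+\tfrac12\mathcal R_n .$$

The theorem follows by the standard exponential weighting argument [1]. Put
$$\Phi_t(\lambda)=-\lambda^{-1}\log\sum_\alpha\pi_\alpha e^{-\lambda\ell_t(\alpha)}.$$
This is nonincreasing in $\lambda$. The function $u\mapsto e^{-\lambda_t(u-\bar z_t)^2}$ is concave on $[-B_t,B_t]$, so
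$$(u_{t-1}-\bar z_t)^2\le\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)\le\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_{t-1}).$$
Summing, we get
$$\sum_{t\le n}(u_{t-1}-\bar z_t)^2\le\sum_{t\le n}(\bar p_t^{\,\alpha}-\bar z_t)^2+8B_n^2\log(1/\pi_\alpha).$$

Replacing $\bar z_t$ by $z_t$ on both sides costs at most $\sum4B_t|z_t-\bar z_t|$. This has expectation $O(1)$, since $|z_t|\le R+|e_t|$. Taking expectations and subtracting $\sum\sigma_t^2$, we obtain
$$\mathcal R_n\le C\sigma^2\rho_n+\tfrac12\mathcal R_n+O(\log^3n).$$
By Proposition 1(a), $\log^3n=o(\rho_n)$. ∎

### 6.1 Proof of Proposition 3

Choose $q$ with $1\le2^{-q}\sigma<2$, and measure all signals in units of $2^q$. We may then assume $1\le\sigma<2$ and use (4). The projection levels change by a fixed factor, which affects only the $O(\cdot)$ terms below. Fix $t_0\ge1$ with $\sigma_{t_0}<2$.

Take $k=\lceil12s\rceil+5$, $J=\lceil\log_2\rho_n\rceil$ and $N=2^J$. Choose $b$ so that
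$$L^2N^{-2s}\le v<4L^2N^{-2s},$$
and let $i$ be the first index with $n\langle|f_i-f|\rangle\le v$. Assumption 3 and Proposition 1(a) give $\log(1/\pi_\alpha)=O(\log n)$. We omit $\alpha$ from the notation.

The choice of $i$ ensures that $\Gamma_n+vI\preceq S\preceq\Gamma_n+3vI$. Since $v\le4v_n$, concavity gives $\Psi_n(v)\le4N$. Using $v/(\lambda+v)\le\log(1+v/\lambda)$, we obtain
$$v\operatorname{tr}S^{-1}\le4N,\qquad\log\frac{\det S}{\det\Gamma_n}\le12N .\tag{9}$$
The entries of $S^{-1}$ are bounded in absolute value by $1/v$, and $n=O(N^{2s+1})$. The choice of $k$ therefore gives
$$N^{-k/2}\sum_{t,r}|(S^{-1})_{tr}|=o(1).\tag{10}$$
Finally,
$$|\Lambda_j|\le N_j:=3N2^{-(J-j)/2},\qquad\tau_j=v\vartheta^{J-j},\qquad\vartheta:=v^{-1/J}\to4^s .\tag{11}$$

Expand $g=\sum_{j\ge0}\sum_l\beta_{jl}\psi_{jl}$. We have $\beta_{0l}=O(1)$. Taylor's formula and the vanishing moments of $\psi$ give $|\beta_{jl}|\le CL2^{-js}$ for $j\ge1$. Put
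$$d=g-\sum_{j\le J}\sum_{l\in\Lambda_j}\beta_{jl}\psi_{jl}.$$
Fix $A\ge1$, to be chosen later. Constants $C_A$ depend only on $s$ and $A$.

**Lemma 3** *For large $n$,*
$$\sum_{j\le J}\sum_{l\in\Lambda_j}\beta_{jl}^2/\tau_j\le CN,\qquad\|d\|_\infty=O(1),\qquad d^2\le CD .$$
*Uniformly over $|x|\le A$ and centered Gaussian $w$ with variance in $[1,4]$,*
$$|Ed(x+w)|+|E\,wd(x+w)|=O(N^{-k/2}).\tag{12}$$

**Proof:** For $1\le j\le J$, (11) gives $\beta_{jl}^2/\tau_j\le C(4^s/\vartheta)^{J-j}\le C2^{(J-j)/4}$. Multiplying by $N_j$ and summing gives $CN$. Level zero contributes $O(N^{1/2})$.

Since $\sum_l|\psi_{jl}|\le C$, we have $\|d\|_\infty=O(1)$, and the levels $j>J$ contribute at most $C\sqrt v$ to $|d|$. A term with $j\le J$ and $l\notin\Lambda_j$ vanishes at $x$ unless
$$2^{(J-j)/2}\le C(1+|x|).\tag{13}$$
Thus the levels $1\le j\le J$ contribute at most $C\sqrt v(1+|x|)^{2s}$. Level zero contributes $O(1)$, and only at points where $D(x)\ge cvN^{2k}\to\infty$. This proves $d^2\le CD$.

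The wavelet $\psi$ is the $k$-th derivative of a compactly supported function. Hence (6) shows that, for $j\ge1$, all $x$, all $|a_l|\le1$ and every centered Gaussian $w$ of variance at least 1,
$$\Big|E\sum_la_l\psi_{jl}(x+w)\Big|+\Big|E\,w\sum_la_l\psi_{jl}(x+w)\Big|\le C2^{-jk}.\tag{14}$$
This bounds the contribution to (12) of the levels $j>J/2$. The rest of $d$ is bounded and, by (13), vanishes at $x'$ unless $1+|x'|\ge cN^{1/4}$. Its contribution is smaller than every power of $N^{-1}$, by the Gaussian tail bound. ∎

Let $\nu_t=\Sigma_{tt}-\Sigma_{t,<t}(\Sigma_{<t,<t})^{-1}\Sigma_{<t,t}$. Both $p_t$ and $\nu_t$ are $\mathcal Y_{t-1}$-measurable. The Cholesky factorization gives, on every trajectory,
$$\sum_t\frac{(z_t-p_t)^2}{\nu_t}=z^T\Sigma^{-1}z,\qquad\prod_t\nu_t=\det\Sigma .$$
We have $E((z_t-p_t)^2|\mathcal Y_{t-1})=(p_t-\mu_t)^2+\sigma_t^2$ and $1-\sigma_t^2/\nu_t\le\log(\nu_t/\sigma_t^2)$. Consequently,
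$$E\sum_t\frac{(p_t-\mu_t)^2}{\nu_t}\le\big(Ez^T\Sigma^{-1}z-n\big)+E\log\frac{\det\Sigma}{\det\Gamma_n}.\tag{15}$$

To bound the two terms, we separate the times
$$\mathcal B=\{1,\dots,t_0\}\cup\{t_0<t\le n:|\delta_{t-1}|>A\}.$$
For $t>t_0$, the event $\{t\in\mathcal B\}$ belongs to $\mathcal Y_{t-2}$. Given $\mathcal Y_{t-2}$, the variable $y_{t-1}$ is then Gaussian with mean $\delta_{t-1}$ and variance in $[1,4]$. We have
$$E|\mathcal B|\le t_0+\mathcal R_n/A^2,\qquad E\big[D(y_{t-1})1\{t\notin\mathcal B\}\big]\le C_Av .\tag{16}$$

**Lemma 4** *For large $n$, $\ Ez^T\Sigma^{-1}z-n\le C_AN+C\mathcal R_n/A^2$.*

**Proof:** Put $d_t'=d(y_{t-1})1\{t\in\mathcal B\}$ and $d_t''=d(y_{t-1})1\{t\notin\mathcal B\}$. If $\Sigma=WW^T$, then $z^T\Sigma^{-1}z=\min\{|a|^2:Wa=z\}$. Apply this with $W$ formed from $S^{1/2}$, $\Delta^{1/2}$ and the columns $(\sqrt{\tau_j}\,\psi_{jl}(y_{t-1}))_t$. We get
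$$z^T\Sigma^{-1}z\le\sum_{j\le J}\sum_{l\in\Lambda_j}\frac{\beta_{jl}^2}{\tau_j}+\sum_t\frac{(d_t')^2}{D(y_{t-1})}+(d''-e)^TS^{-1}(d''-e).$$
By Lemma 3, the first two terms total at most $CN+C|\mathcal B|$.

For the last term, (16) gives $E(d_t'')^2\le C_Av$. Let $t>t_0$; otherwise $d''_t=0$. If $r<t$, then $d_r''$ is bounded and $\mathcal Y_{t-2}$-measurable. Thus (12) gives $Ed_t''d_r''=O(N^{-k/2})$. For any $r$, the innovation expansion of $e_r$ reads
$$e_r=E(e_r|\mathcal Y_{t-2})+a_{rt}w_{t-1}+e_{rt}',$$
where $|a_{rt}|\le\sigma_1$, and $e_{rt}'$ is centered and independent of $\mathcal Y_{t-1}$. The two bounds in (12) therefore give $Ed_t''e_r=O(N^{-k/2})$.

The matrix $S$ is deterministic, so (9) and (10) yield
$$E(d''-e)^TS^{-1}(d''-e)\le\operatorname{tr}(S^{-1}\Gamma_n)+C_Av\operatorname{tr}S^{-1}+o(1)\le n+C_AN .$$
It remains to use the bound on $E|\mathcal B|$ in (16). ∎

**Lemma 5** *For large $n$, $\ E\log(\det\Sigma/\det\Gamma_n)\le C_AN+C\mathcal R_n/A$.*

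**Proof:** For $X\succeq0$, put $\mathcal L(X)=\log\det(I+S^{-1}X)$. If $S'\succeq S$, then
$$\log\frac{\det(S'+X)}{\det S'}=\log\det\big(I+X^{1/2}(S')^{-1}X^{1/2}\big)\le\mathcal L(X).\tag{17}$$
Adding the terms of (4) one at a time and using (9), we obtain
$$\log\frac{\det\Sigma}{\det\Gamma_n}\le12N+\sum_t\log\big(1+D(y_{t-1})(S^{-1})_{tt}\big)+\sum_{j\le J}\mathcal L(K_j).$$

In the first sum, the times $t\notin\mathcal B$ contribute at most $C_AN$ in expectation, by (9) and (16). Every term of that sum is at most $C(1+|y_{t-1}|)$. Hence the times $t\le t_0$ contribute $O(1)$. When $t>t_0$ and $|\delta_{t-1}|>A$, the expectation of the term given $\mathcal Y_{t-2}$ is at most $C(3+|\delta_{t-1}|)\le4C\delta_{t-1}^2/A$. These times contribute at most $C\mathcal R_n/A$.

The matrix $K_j$ has rank at most $N_j$ and diagonal entries at most $C\tau_j$. Concavity of the logarithm gives
$$\mathcal L(K_j)\le N_j\log\big(1+\operatorname{tr}(S^{-1}K_j)/N_j\big).$$
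Since $\operatorname{tr}(S^{-1}K_j)\le Cn/v$, on every trajectory we have
$$\sum_{j\le J/2}\mathcal L(K_j)=O(N^{3/4}\log n).\tag{18}$$

For $j>J/2$ and $r<t$, condition on $\mathcal Y_{t-2}$ and apply (14). This gives $|E(K_j)_{tr}|\le CN^{-k/2}$. By (9)–(11),
$$E\operatorname{tr}(S^{-1}K_j)\le C\tau_j\operatorname{tr}S^{-1}+o(1)\le CN\vartheta^{J-j}.$$
Jensen's inequality now yields $E\mathcal L(K_j)\le CN2^{-(J-j)/2}(1+J-j)$. The sum over $j$ is at most $CN$. ∎

It remains to remove the weights $1/\nu_t$ from (15). Let $\Sigma'=\Sigma-\sum_{j\le J/2}K_j$, and let $\nu_t'\le\nu_t$ be its corresponding Schur complements. By (17) and (18),
$$\sum_t\log(\nu_t/\nu_t')=O(N^{3/4}\log n).$$
So $\nu_t>2\nu_t'$ for at most $O(N^{3/4}\log n)$ values of $t$.

Consider the event $\max_{t\le n}|e_t|\le\log n$, whose complement has probability $O(1/n)$. On this event $\max_{t\le n}|y_t|=O(\log n)$. The matrix $\Sigma'-\Gamma_n$ is positive semidefinite, and its diagonal entries are then at most
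$$3v+O(v\log^{4k}n)+CJ\sqrt v=o(1).$$
Hence all its entries are uniformly $o(1)$.

For $t\ge t_0$, let $a^Te$ be the error of the best linear prediction of $e_t$ from its $t_0-1$ predecessors. The vector $a$ has $a_t=1$ and is a shift of a fixed vector of length $t_0$. Thus, on the same event and for large $n$,
$$\nu_t'\le a^T\Sigma'a=\sigma_{t_0}^2+o(1)\le4 .$$
It follows that $E\#\{t\le n:\nu_t>8\}=O(N^{3/4}\log n)$.

Since $|\mu_t|\le R+|e_t-w_t|$, Gaussian tails give $\sum_tE(\mu_t-\bar\mu_t)^2=O(1)$. The quantity $(\bar p_t-\bar\mu_t)^2$ is bounded both by $(p_t-\mu_t)^2$ and by $O(\log^2n)$. Using (15) and Lemmas 4 and 5, we conclude that
$$E\sum_t(\bar p_t-\mu_t)^2\le16\,E\sum_t\frac{(p_t-\mu_t)^2}{\nu_t}+O(N^{3/4}\log^3n)\le C_AN+\frac CA\mathcal R_n .$$
Choose $A$, depending only on $s$, so that $C/A\le1/2$. As $N\le2\rho_n$ and $\sigma\ge1$, the proposition follows. ∎

**Comment.** The polynomial loss is specific to nonparametric uncertainty. Let $e_t=\varepsilon_t-\varepsilon_{t-1}$, and suppose that $g=\theta^T\phi$ for a known bounded vector function $\phi$ of fixed dimension. Take $u_{t-1}=p_t$, computed from $\Sigma_{tr}=(\Gamma_n)_{tr}+\phi(y_{t-1})^T\phi(y_{r-1})$. Then $\nu_t$ is bounded, and the first term on the right of (15) is at most $|\theta|^2$. The second is $O(\log n)$, because the least eigenvalue of $\Gamma_n$ is $4\sin^2(\pi/(2n+2))$. The regret is therefore $O(\log n)$, as it is for white noise.
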